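\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm}
\newtheorem{Th}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{pr}{Property}
\newtheorem{lm}{Lemma}
\newtheorem{co}{Corollary}
\newtheorem{Ex}{Example}
\newtheorem{assm}{Assumption}
\newcommand{\vep}{\varepsilon}
\newcommand{\cC}{{\cal C}}
\newcommand{\cM}{{\cal M}}
\newcommand{\cY}{{\cal Y}}
\newcommand{\Cs}{C_{\rm sum}}
\newcommand{\ee}{{\rm e}}

\begin{document}

\title{The Maximal-Error Strong Converse for Single-Hop Discrete Memoryless Networks Holds Below Error One Half and Can Fail at One Half}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study single-hop discrete memoryless channel networks with deterministic encoders under the maximal error criterion. For every such network and every $\vep<1/2$, we prove that the rates of a code with length $n$ and error at most $\vep$ exceed the capacity region by at most $O(1/\sqrt n)$. The proof needs no single-letter expression for the region. The threshold $1/2$ is sharp: we construct a two-sender multiple-access channel whose sum capacity jumps at $\vep=1/2$. Thus the strong converse for multiple-access channels, proved by Dueck for the average error, is false for the maximal error. For a multiple-access channel that is not deterministic, we show that the strong converse holds if and only if the capacity region is continuous at that channel. It holds with exponential speed if distinct input tuples give distinct output distributions.
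\end{abstract}

\section{Definitions of Regions and Functions}

We write $[K]=\{1,\dots,K\}$ and use natural logarithms. All alphabets are finite. A \emph{channel network} has $K$ messages, finitely many senders, and $J$ receivers. Sender $i$ has the input alphabet ${\cal X}_i$ and knows the messages with indices in a set $S_i\subseteq[K]$. Receiver $j$ wants the messages with indices in a nonempty set $T_j\subseteq[K]$, and every message is wanted by some receiver. Receiver $j$ observes the output of a memoryless channel $W_j(y|\underline x)$, where $\underline x\in\prod_i{\cal X}_i$, $y\in\cY_j$ and $|\cY_j|\ge2$. There are no relays and no feedback. Set
\[
W=(W_j)_{j\in[J]},\qquad \kappa=\max_j|\cY_j|-1 .
\]
For two channels with the same alphabets, $\|W-W'\|$ is the largest total variation distance between $W_j(\cdot|\underline x)$ and $W'_j(\cdot|\underline x)$.

Given message sets $\cM_1,\dots,\cM_K$, put $\cM_S=\prod_{k\in S}\cM_k$ and $m_S=(m_k)_{k\in S}$. An \emph{encoder system} $\varphi$ of length $n$ consists of deterministic maps $\varphi_i:\cM_{S_i}\to{\cal X}_i^n$. When the message tuple is $m$, the output $Y\in\cY_j^n$ of receiver $j$ has a product distribution $P_{j,m}$, with expectation ${\rm E}_{j,m}$. A \emph{code} is an encoder system together with maps $\psi_j:\cY_j^n\to\cM_{T_j}$. Its \emph{error} is
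\[
\max_{j}\max_{m}P_{j,m}\{\psi_j(Y)\ne m_{T_j}\}.
\]
For $\vep\in(0,1)$, let $\cC(n,\vep|W)$ be the set of $R\in\mathbb R_+^K$ for which some code of length $n$ has error at most $\vep$ and $|\cM_k|\ge\ee^{nR_k}$ for all $k$. Let $\cC(\vep|W)$ be the closure of the set of points that lie in $\cC(n,\vep|W)$ for all large $n$. The \emph{capacity region} is
\[
\cC(W)=\bigcap_{0<\vep<1}\cC(\vep|W).
\]
These two regions are compact and are closed under decreasing a coordinate. We denote the largest values of $\sum_kR_k$ on them by $\Cs(\vep|W)$ and $\Cs(W)$. The \emph{strong converse} holds for $W$ if $\cC(\vep|W)=\cC(W)$ for all $\vep\in(0,1)$. For $\upsilon\ge0$ and ${\cal R}\subseteq\mathbb R_+^K$, set
\[
R\ominus\upsilon=\bigl([R_k-\upsilon]^+\bigr)_{k\in[K]},\qquad
{\cal R}\oplus\upsilon=\{R\in\mathbb R_+^K:R\ominus\upsilon\in{\cal R}\}.
\]

The model contains broadcast and interference channels with any pattern of common messages. The following case is the most important one for us.

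\begin{Ex}\label{ex:mac}
A \emph{multiple-access channel} (MAC) has $K$ senders with $S_k=\{k\}$ and one receiver with $T_1=[K]$. Under the average error criterion, the two-sender MAC has a single-letter capacity region \cite{ck}. Its strong converse is due to Dueck \cite{dueck81}. Ahlswede \cite{ahl82} gave an elementary proof, and Kosut \cite{kosut} reduced the gap of the outer bound to $O(1/\sqrt n)$. Dueck \cite{dueck78} also showed that $\cC(W)$ can be strictly smaller than the average error region. The results just cited therefore do not decide whether $\cC(\vep|W)=\cC(W)$, and no single-letter expression for $\cC(W)$ is known. The restriction to deterministic encoders matters here, since the two criteria give the same region for random encoders \cite{cai}.
\end{Ex}

Tyagi and Watanabe \cite{tw} prove strong converses by adding a penalty of weight $\alpha$ to a single-letter expression. Oohama \cite{oohama} showed that this relaxation changes the optimum by $O(1/\alpha)$. For the Wyner--Ziv problem he obtained in this way an outer bound whose gap has the form
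\begin{equation}
O\Bigl(\frac1\alpha\Bigr)+\frac\alpha n\log\frac1{1-\vep},
\label{eq:shape}
\end{equation}
which is $O(1/\sqrt n)$ for the best $\alpha$. We want a bound of this form when no single-letter expression is available. To this end we relax the decoders instead. For an encoder system $\varphi$, define
\begin{equation}
\Delta(\varphi|W)=\max_j\ \inf_{g}\ \max_m\ {\rm E}_{j,m}\left[\log\frac1{g(m_{T_j}|Y)}\right],
\label{eq:Delta}
\end{equation}
where $g$ ranges over the strictly positive conditional distributions on $\cM_{T_j}$ given $\cY_j^n$. Define the vector $R(\varphi|W)$ by
\[
R_k(\varphi|W)=\frac1n\bigl[\log|\cM_k|-\Delta(\varphi|W)\bigr]^+ .
\]
Let $\cC^*(W)$ be the closure of the set of $R\in\mathbb R_+^K$ such that $R\le R(\varphi|W)$ coordinatewise for some $n$ and $\varphi$.

We call $\varphi$ \emph{separated} if for each $j$ there is a real function $s_j$ on $\cM_{T_j}\times\cY_j^n$ with
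\begin{equation}
{\rm E}_{j,m}\bigl[s_j(m_{T_j},Y)-s_j(v,Y)\bigr]>0
\quad\mbox{for all $m$ and all }v\ne m_{T_j}.
\label{eq:sep}
\end{equation}
The margin in (\ref{eq:sep}) may be arbitrarily small. Some of our statements use the next assumption.

\begin{assm}\label{as:noisy}
No $W_j$ is deterministic. That is, for each $j$ there are $\underline x^{(j)}$ and $y^{(j)}$ with $0<W_j(y^{(j)}|\underline x^{(j)})<1$.
\end{assm}

For a MAC this excludes only a case in which the strong converse is trivial, since a code for a deterministic channel has error $0$ or $1$.

\section{Main Results}

We ask how $\cC(\vep|W)$ depends on $\vep$. Set
\[
\upsilon_n(\vep)=2\sqrt{\frac\kappa n\log\frac1{1-\vep}}+\frac1n\log\frac1{1-\vep}.
\]
We begin with two estimates that come from known smoothing arguments. The first has the form (\ref{eq:shape}).

\begin{pro}\label{pro:soft}$\quad$
\begin{itemize}
\item[a)] If $\varphi$ is the encoder system of a code with length $n$ and error at most $\vep\in(0,1)$, then for every $\alpha\ge1$,
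\begin{equation}
\frac1n\Delta(\varphi|W)\le\frac\kappa\alpha+\frac\alpha n\log\frac1{1-\vep}.
\label{eq:soft}
\end{equation}
In particular, $\Delta(\varphi|W)\le n\upsilon_n(\vep)$.
\item[b)] If $\|W-W'\|=\delta>0$, then every encoder system of length $n$ satisfies
\[
\bigl|\Delta(\varphi|W)-\Delta(\varphi|W')\bigr|\le n\delta\Bigl(\kappa+\log\frac1\delta\Bigr).
\]
Hence $\cC^*(W)$ is continuous in $W$ for the Hausdorff distance.
\end{itemize}
\end{pro}

Part a) is the estimate behind the sharp Fano inequality of Liu, van Handel and Verd\'u \cite{lhv}, who derive it from reverse hypercontractivity. Appendix \ref{ap:soft} contains a direct proof of both parts. The next proposition turns the relaxed requirement back into a vanishing maximal error.

\begin{pro}\label{pro:main}$\quad$
\begin{itemize}
\item[a)] If $\varphi$ is separated, then $R(\varphi|W)\in\cC(W)$.
\item[b)] Under Assumption \ref{as:noisy}, $R(\varphi|W)$ lies in the closure of $\bigcup_{\vep<1}\cC(\vep|W)$ for every $\varphi$.
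\end{itemize}
\end{pro}

The loss of rate in part a) does not depend on the margin in (\ref{eq:sep}). This leads to our first theorem.

\begin{Th}\label{th:half}
For every channel network, every $n\ge1$ and every $\vep\in(0,1/2)$,
\[
\cC(n,\vep|W)\subseteq\cC(W)\oplus\upsilon_n(\vep).
\]
In particular, $\cC(\vep|W)=\cC(W)$ for all $\vep\in(0,1/2)$.
\end{Th}

A converse that holds up to a fixed error level is called pretty strong by Morgan and Winter \cite{mw}. Our second theorem, with $L=2$, shows that the level $1/2$ cannot be raised.

\begin{Th}\label{th:jump}
Let $L\ge2$ be an integer and let $\Gamma>0$.
\begin{itemize}
\item[a)] There is a two-sender MAC $W$ such that
\[
\Cs(1-1/L\,|W)\ge\Cs(\vep|W)+\Gamma\quad\mbox{for all }0<\vep<1-1/L .
\]
\item[b)] There is a two-sender MAC $W$ with all transition probabilities positive such that
\[
\Cs(\vep'|W)\ge\Cs(\vep|W)+\Gamma\quad\mbox{for all }0<\vep<1-1/L<\vep'<1 .
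\]
\end{itemize}
The strong converse under the maximal error criterion fails for these channels.
\end{Th}

The channels belong to the following family.

\begin{Ex}\label{ex:table}
Fix integers $q\ge2$ and $d,\mu,L\ge1$, a number $\beta\in[0,1)$, and subsets $E_s\subseteq[q]$ indexed by $s\in\{0,1\}^d$. For $u\in[q]$, let $h_s(u)=0$ if $u\in E_s$ and $h_s(u)=u$ otherwise. Thus $h_s$ erases the letters of $E_s$. Sender 1 inputs a pointer and a letter, and sender 2 inputs a table:
\[
(a,u)\in{\cal X}_1=[\mu]\times[q],\qquad
b=(b(1),\dots,b(\mu))\in{\cal X}_2=(\{0,1\}^d)^\mu .
\]
The output is $(Z,V)$. With probability $1-\beta$,
\begin{equation}
Z=\bigl(a,\ b,\ h_{b(a)}(u)\bigr).
\label{eq:out}
\end{equation}
With probability $\beta$, this value is replaced by a uniform element of $[\mu]\times{\cal X}_2\times\{0,\dots,q\}$. The variable $V$ is uniform on $[L]$ and independent of everything else. We put $R_0=\log\mu+d\mu\log2$.
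\end{Ex}

If sender 2 used every sequence of tables, sender 1 would face a zero-error coding problem. For such problems, decoding into a short list allows a higher rate than unique decoding \cite{elias}, and the receiver can use $V$ to pick an entry of the list. The difficulty is that sender 2 may discard all but an exponentially small fraction of the sequences at little cost in rate. The pointer prevents this from helping. Its use is modeled on the index gadget in the lifting theorems of communication complexity \cite{rm}, \cite{lmmpz}. There the gadget grows with $n$, whereas we need one of fixed size.

Our third theorem describes the limit $\vep\to1$ and identifies the MACs for which the strong converse holds.

\begin{Th}\label{th:char}
Suppose that $W$ satisfies Assumption \ref{as:noisy}.
\begin{itemize}
\item[a)] The closure of $\bigcup_{\vep<1}\cC(\vep|W)$ is $\cC^*(W)$. Moreover, $\cC(n,\vep|W)\subseteq\cC^*(W)\oplus\upsilon_n(\vep)$ for all $n$ and all $\vep\in(0,1)$.
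\item[b)] Let $W$ be a MAC whose rows $W(\cdot|\underline x)$ are pairwise distinct. Then $\cC(W)=\cC^*(W)$. If $\tau>0$ and $R\ominus\tau\notin\cC(W)$, every code of length $n$ with rates at least $R$ has error at least
\begin{equation}
1-\exp\bigl\{-n(\sqrt{\kappa+\tau}-\sqrt\kappa)^2\bigr\}.
\label{eq:exp}
\end{equation}
\item[c)] Let $W$ be a MAC. The strong converse holds for $W$ if and only if the map $W'\mapsto\cC(W')$, on the MACs with the same alphabets, is continuous at $W$ for the Hausdorff distance.
\end{itemize}
\end{Th}

The MACs in part b) form an open dense set. We record two further consequences.

\begin{co}\label{co:one}$\quad$
\begin{itemize}
\item[a)] There is a two-sender MAC with positive transition probabilities at which $W\mapsto\cC(W)$ is discontinuous.
\item[b)] Let $G$ be a graph on $q\ge2$ vertices with Shannon capacity $\Theta(G)$, and let $\gamma\in(0,1)$. Then some deterministic MAC of Example \ref{ex:table} satisfies
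\[
0\le\Cs(W)-R_0-\log\Theta(G)\le\gamma\log q .
\]
\end{itemize}
\end{co}

Part a) may be compared with the work of Noorzad, Effros and Langberg \cite{nel}, who found a discontinuity of the maximal error sum capacity in the rate of an added cooperation link. Part b) is an analogue for MACs of Ahlswede's reduction \cite{ahl70} of the zero-error capacity to arbitrarily varying channels.

All of these results concern the maximal error. For the average error, Kosut and Kliewer \cite{kk} relate strong converses of general networks to edge removal, and we make no claim about that criterion. The region $\cC^*(W)$ is a multi-letter expression, and the alphabets in Theorem \ref{th:jump} are very large. We also do not determine whether, for a MAC, $\cC(\vep|W)$ can grow at values of $\vep$ other than $1-1/L$.

\section{Proofs of the Main Results}

We first set up the outer code used for Proposition \ref{pro:main}. Fix $\varphi$ of length $n$ and fix $\eta>0$. Write $\Delta=\Delta(\varphi|W)$. By (\ref{eq:Delta}) there are positive functions $g_j$ with
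\begin{equation}
\sum_vg_j(v|y)\le1,\qquad
{\rm E}_{j,m}\bigl[-\log g_j(m_{T_j}|Y)\bigr]\le\Delta+\eta
\quad\mbox{for all }j,y,m.
\label{eq:g}
\end{equation}
Whenever $\log|\cM_k|\le\Delta+5\eta$, we freeze message $k$ at one value, so that its rate is zero, and drop it from the notation. A receiver with nothing left to decode is dropped too. This preserves (\ref{eq:g}), and it preserves (\ref{eq:sep}) if $\varphi$ is separated. From now on, $\log|\cM_k|>\Delta+5\eta$ for every $k$.

We use $\varphi$ on $N$ consecutive blocks and let $N\to\infty$ with $n$ fixed. Boldface letters denote sequences over the blocks, and $\bm m(\nu)$ is the entry of $\bm m$ in block $\nu$. A Hamming ball of radius $\sqrt N$ in $\cM_k^N$ has $\ee^{o(N)}$ elements. For large $N$, a greedy choice therefore gives sets ${\cal G}_k\subseteq\cM_k^N$ with minimum distance at least $\sqrt N$ and
\[
|{\cal G}_k|\ge|\cM_k|^N\ee^{-\eta N}.
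\]
Form ${\cal A}_k\subseteq{\cal G}_k$ by keeping each word independently with probability
\[
p=\ee^{-N(\Delta+3\eta)},
\]
independently for different $k$. We write ${\cal G}_T$ and ${\cal A}_T$ for the products over $k\in T$, and ${\cal G}$ for the product of all ${\cal G}_k$. For $\bm m\in{\cal G}$, let $P_{j,\bm m}$ be the law of the output $\bm Y$ of receiver $j$ over the $N$ blocks. Define the list
\[
{\cal L}_j(\bm y)=\Bigl\{\bm v\in{\cal G}_{T_j}:
\prod_{\nu=1}^Ng_j(\bm v(\nu)|\bm y(\nu))\ge\ee^{-N(\Delta+2\eta)}\Bigr\}.
\]
The first condition in (\ref{eq:g}) gives
\begin{equation}
p\,|{\cal L}_j(\bm y)|\le\ee^{-\eta N}.
\label{eq:list}
\end{equation}
When $\varphi$ is separated, put $s_j(\bm v,\bm y)=\sum_\nu s_j(\bm v(\nu),\bm y(\nu))$. Set $w_{j,\bm m}(\bm m_{T_j})=0$ and, for all other $\bm v\in{\cal G}_{T_j}$,
\[
w_{j,\bm m}(\bm v)=P_{j,\bm m}\bigl\{\bm v\in{\cal L}_j(\bm Y),\
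s_j(\bm v,\bm Y)\ge s_j(\bm m_{T_j},\bm Y)\bigr\}.
\]
Neither ${\cal L}_j$ nor $w_{j,\bm m}$ depends on the random sets ${\cal A}_k$.

\begin{pr}\label{pr:outer}
As $N\to\infty$, statement a) holds, and each of b), c), d) holds with probability tending to one over the choice of the ${\cal A}_k$.
\begin{itemize}
\item[a)] $P_{j,\bm m}\{\bm m_{T_j}\notin{\cal L}_j(\bm Y)\}\to0$ uniformly in $j$ and $\bm m\in{\cal G}$.
\item[b)] $|{\cal A}_k|\ge\frac12\exp\{N(\log|\cM_k|-\Delta-4\eta)\}$ for all $k$.
\item[c)] $|{\cal L}_j(\bm y)\cap{\cal A}_{T_j}|\le L_*$ for all $j$ and $\bm y$, where the integer $L_*$ does not depend on $N$.
\item[d)] If $\varphi$ is separated, then for some $c>0$ not depending on $N$,
\[
\sum_{\bm v\in{\cal A}_{T_j}}w_{j,\bm m}(\bm v)\le N^{2K}\ee^{-c\sqrt N}
\quad\mbox{for all $j$ and all }\bm m\in{\cal G}.
\]
\end{itemize}
\end{pr}

We turn to Example \ref{ex:table}. Call ${\cal D}\subseteq[q]^n$ \emph{$r$-admissible} if, for all $s_1,\dots,s_n$, the map
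\[
u^n\mapsto(h_{s_1}(u_1),\dots,h_{s_n}(u_n))
\]
takes each value at most $r$ times on ${\cal D}$.Let $\Phi_r(n)\ge1$ be the largest size of such a set. Appending a fixed letter shows that $\Phi_r(n)$ is nondecreasing in $n$. Let $H$ be the binary entropy function.

\begin{pr}\label{pr:table}
The channel of Example \ref{ex:table} satisfies the following.
\begin{itemize}
\item[a)] Let $\gamma\in(0,1)$ and suppose that
\begin{equation}
\mu>2^{d+1}\lambda\log\lambda,\qquad\mbox{where }\lambda=(2q)^{2/\gamma}.
\label{eq:mu}
\end{equation}
For any $\beta$ and any integer $r\ge1$, every code with length $n$ and error less than $1-1/(r+1)$ satisfies
\[
|\cM_1||\cM_2|\le2r^2\,\ee^{nR_0}q^{\gamma n}\Phi_r(n).
\]
\item[b)] Suppose that $|E_s|\le L$ for all $s$ and that $\pi:=\binom{L+1}2/q<1$. Put $\sigma=2(L+1)\beta$. For all sufficiently small $\beta\ge0$ and all $\vep\in(1-1/L,1)$,
\[
\Cs(\vep|W)\ge(1-\sigma)\Bigl(R_0+\frac1L\log\frac1\pi\Bigr)-3H(\sigma).
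\]
If $\beta=0$ and $L\ge2$, this also holds for $\vep=1-1/L$.
\end{itemize}
\end{pr}

Properties \ref{pr:outer} and \ref{pr:table} are proved in Appendices \ref{ap:outer} and \ref{ap:table}, respectively.

{\it Proof of Proposition \ref{pro:main}:}
For each large $N$, fix sets ${\cal A}_k$ satisfying Property \ref{pr:outer} and use them as message sets. Sender $i$ applies $\varphi_i$ in each block, which requires only the messages indexed by $S_i$. Block lengths of any other form are reached by padding with a bounded number of letters. By Property \ref{pr:outer} b), the rates are at least $R(\varphi|W)\ominus(5\eta/n)$ for all large block lengths.

For part a), receiver $j$ outputs an element of ${\cal L}_j(\bm Y)\cap{\cal A}_{T_j}$ that maximizes $s_j(\cdot,\bm Y)$, or any value if this set is empty. For every transmitted $\bm m$, its error probability is at most
\[
P_{j,\bm m}\{\bm m_{T_j}\notin{\cal L}_j(\bm Y)\}+\sum_{\bm v\in{\cal A}_{T_j}}w_{j,\bm m}(\bm v).
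\]
This tends to zero uniformly by Property \ref{pr:outer} a) and d). Hence $R(\varphi|W)\ominus(5\eta/n)\in\cC(W)$, and we let $\eta\to0$.

For part b), append $L_*$ channel uses with the input $\underline x^{(j)}$ for each $j$. Receiver $j$ orders the set ${\cal L}_j(\bm Y)\cap{\cal A}_{T_j}$, which has at most $L_*$ elements. If $y^{(j)}$ first appears in the $l$th of its appended uses, it outputs the $l$th element. If there is no such $l$ or no such element, it outputs any value. Put $\xi_j=W_j(y^{(j)}|\underline x^{(j)})$. Each $l\in[L_*]$ is selected, independently of $\bm Y$, with probability at least
\[
\xi=\min_j\xi_j(1-\xi_j)^{L_*-1}>0 .
\]
By Property \ref{pr:outer} a), the error is at most $1-\xi/2$ for large $N$. Thus $R(\varphi|W)\ominus(5\eta/n)\in\cC(1-\xi/2|W)$, and we again let $\eta\to0$.
\hfill\IEEEQED

{\it Proof of Theorem \ref{th:half}:}
Take a code showing that $R\in\cC(n,\vep|W)$. Let $s_j(v,y)$ be the indicator of $\psi_j(y)=v$. The expectation in (\ref{eq:sep}) is at least $1-2\vep>0$, so $\varphi$ is separated. Then
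\[
R\ominus\upsilon_n(\vep)\stackrel{\rm(a)}{\le}R(\varphi|W)\stackrel{\rm(b)}{\in}\cC(W).
\]
Step (a) is Proposition \ref{pro:soft} a), and step (b) is Proposition \ref{pro:main} a). The second assertion follows because $\upsilon_n(\vep)\to0$.
\hfill\IEEEQED

{\it Proof of Theorem \ref{th:jump}:}
Choose $q$ so that $\frac1L\log\frac1\pi\ge\Gamma+2$, and choose $\gamma\in(0,1)$ with $\gamma\log q\le1$. Take $d$ with $2^d\ge\binom qL$, and let the sets $E_s$ run through all $L$-element subsets of $[q]$, with repetitions allowed. Finally choose $\mu$ satisfying (\ref{eq:mu}).

Given any $L$ words in $[q]^n$, we can choose each $s_t$ so that $E_{s_t}$ contains their $t$th letters. All $L$ words are then mapped to the zero word. Hence $\Phi_{L-1}(n)\le L-1$. Property \ref{pr:table} a) with $r=L-1$ gives, for every $\beta$,
\[
\Cs(\vep|W)\le R_0+1\quad\mbox{for }\vep<1-1/L .
\]
For $\beta=0$, Property \ref{pr:table} b) gives $\Cs(1-1/L|W)\ge R_0+\Gamma+2$, which proves part a). For small $\beta>0$, all transition probabilities are positive, and the same property gives $\Cs(\vep'|W)\ge R_0+\Gamma+1$ for all $\vep'>1-1/L$. This proves part b).
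\hfill\IEEEQED

{\it Proof of Theorem \ref{th:char}:}
We first prove part a). Proposition \ref{pro:soft} a) gives $\cC(n,\vep|W)\subseteq\cC^*(W)\oplus\upsilon_n(\vep)$, and hence
\begin{equation}
\cC(W)\subseteq\cC(\vep|W)\subseteq\cC^*(W).
\label{eq:chain}
\end{equation}
This does not use Assumption \ref{as:noisy}. The remaining inclusion is Proposition \ref{pro:main} b).

We next prove part b). Take a code showing that $R\in\cC(n,\vep|W)$. Decoding sets are disjoint, so at most $1/(1-\vep)$ messages of one sender share a codeword. Keep one message for each codeword. This gives a code with injective encoders and error at most $\vep$, and each rate falls by at most $\frac1n\log\frac1{1-\vep}\le\upsilon_n(\vep)$. Since the rows of $W$ are distinct, the output laws $P_m$ of the new code are distinct. Put
\[
s(v,y)=2P_v(y)-\sum_{y'}P_v(y')^2 .
\]
The expectation in (\ref{eq:sep}) equals $\sum_y(P_m(y)-P_v(y))^2>0$, so the new encoder system is separated. Propositions \ref{pro:soft} a) and \ref{pro:main} a) give $R\ominus2\upsilon_n(\vep)\in\cC(W)$. Thus $\cC(\vep|W)=\cC(W)$ for every $\vep$, and part a) yields $\cC(W)=\cC^*(W)$. Now suppose that $R\ominus\tau\notin\cC(W)$ and $R\in\cC(n,\vep|W)$. Part a) forces $\upsilon_n(\vep)>\tau$. Solving this inequality for $\vep$ gives (\ref{eq:exp}).

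Finally we prove part c). By part a), the strong converse is equivalent to $\cC(W)=\cC^*(W)$. Suppose that $\cC$ is continuous at $W$. Choose positive channels $W^{(l)}\to W$ with distinct rows. By part b) and Proposition \ref{pro:soft} b),
\[
\cC(W)=\lim_l\cC(W^{(l)})=\lim_l\cC^*(W^{(l)})=\cC^*(W).
\]
Conversely, suppose that $\cC(W)=\cC^*(W)$ and fix $\eta>0$. Distances between rate vectors are taken in the maximum norm. By (\ref{eq:chain}) for $W'$ and Proposition \ref{pro:soft} b), every point of $\cC(W')$ is within $\eta$ of $\cC(W)$ when $W'$ is close to $W$. For the other direction, compactness gives finitely many points that lie in $\cC(n,1/8|W)$ for all large $n$ and approximate every point of $\cC(W)$ within $\eta$. Fix one such $n$ with $\upsilon_n(1/4)\le\eta$. If $n\|W-W'\|\le1/8$, these points lie in $\cC(n,1/4|W')$. By Theorem \ref{th:half} they are within $\eta$ of $\cC(W')$. So every point of $\cC(W)$ is within $2\eta$ of $\cC(W')$.
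\hfill\IEEEQED

{\it Proof of Corollary \ref{co:one}:}
Part a) follows from Theorems \ref{th:jump} b) and \ref{th:char} c). For part b), take $L=1$ and $\beta=0$. Let the $E_s$ run through the edges of $G$ and the empty set, and choose $\mu$ satisfying (\ref{eq:mu}). The $1$-admissible sets are exactly the independent sets of the $n$th strong power of $G$, so $\frac1n\log\Phi_1(n)\to\log\Theta(G)$. The upper bound is Property \ref{pr:table} a) with $r=1$. For the lower bound, the codebooks $[\mu]^n\times{\cal D}$ and ${\cal X}_2^n$ have error zero whenever ${\cal D}$ is $1$-admissible.
\hfill\IEEEQED

\appendix

\subsection{Proof of Proposition \ref{pro:soft}}\label{ap:soft}

Let $d_{\rm H}$ denote the Hamming distance.

\begin{lm}\label{lm:rhc}
Let $P$ be a product distribution on $\cY^n$, let $\alpha\ge1$, and put $\theta=1/\alpha$. For $D\subseteq\cY^n$, define $F_D(y)=\sum_{y'\in D}\theta^{d_{\rm H}(y,y')}$. Then
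\[
{\rm E}_P[\log F_D(Y)]\ge\alpha\log P(D).
\]
\end{lm}

{\it Proof:}
We shall use the inequality
\begin{equation}
\log\bigl(\theta+(1-\theta)z^\alpha\bigr)\ge\alpha(z-1),\qquad0\le z\le1 .
\label{eq:scalar}
\end{equation}
Both sides vanish at $z=1$. The inequality of arithmetic and geometric means gives $\theta+(1-\theta)z^\alpha\ge z^{\alpha-1}$. So the derivative of the left side is at most $\alpha$, which proves (\ref{eq:scalar}).

We argue by induction on $n$, the case $n=0$ being trivial. We may assume $P(D)>0$. Let $D_a\subseteq\cY^{n-1}$ be the section of $D$ with last letter $a$, let $r_a$ be its probability, and put $r_*=\max_ar_a>0$. Sums over $a$ run over the nonempty sections. We have
\begin{align*}
{\rm E}_P[\log F_D(Y)]
&={\rm E}_P\Bigl[\log\sum_a\theta^{d_{\rm H}(Y_n,a)}F_{D_a}(Y^{n-1})\Bigr]
\stackrel{\rm(a)}{\ge}{\rm E}_P\Bigl[\log\sum_a\theta^{d_{\rm H}(Y_n,a)}r_a^\alpha\Bigr]\\
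&\ge{\rm E}_P\bigl[\log\bigl(\theta r_*^\alpha+(1-\theta)r_{Y_n}^\alpha\bigr)\bigr]
\stackrel{\rm(b)}{\ge}\alpha\log r_*+\alpha\Bigl(\frac{P(D)}{r_*}-1\Bigr)
\stackrel{\rm(c)}{\ge}\alpha\log P(D).
\end{align*}
In step (a) we fix $Y_n$, apply Jensen's inequality to the convex increasing function $(z_a)\mapsto\log\sum_a\theta^{d_{\rm H}(Y_n,a)}\ee^{z_a}$, and use the induction hypothesis. Step (b) uses (\ref{eq:scalar}) and ${\rm E}_P[r_{Y_n}]=P(D)$. Step (c) uses $z-1\ge\log z$.
\hfill\IEEEQED

{\it Proof of Proposition \ref{pro:soft}:}
Fix $j$. For $\theta\in(0,1]$ and every $y\in\cY_j^n$,
\[
\Omega_\theta:=\sum_{y'}\theta^{d_{\rm H}(y,y')}=\bigl(1+\theta(|\cY_j|-1)\bigr)^n\le\ee^{n\kappa\theta}.
\]
For part a), take $\theta=1/\alpha$ and $g(v|y)=F_{\psi_j^{-1}(v)}(y)/\Omega_\theta$. The decoding sets are nonempty and partition $\cY_j^n$, so $g$ is a positive conditional distribution. Lemma \ref{lm:rhc} with $P=P_{j,m}$ gives (\ref{eq:soft}). The bound $n\upsilon_n(\vep)$ follows on taking $\alpha=1+\bigl(n\kappa/\log\frac1{1-\vep}\bigr)^{1/2}$.

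For part b), take any $g$ allowed in (\ref{eq:Delta}) and set
\[
\tilde g(v|y)=\frac1{\Omega_\delta}\sum_{y'}\delta^{d_{\rm H}(y,y')}g(v|y').
\]
This is again a positive conditional distribution. Given $m$, couple the outputs $Y$ of $W$ and $Y'$ of $W'$ letter by letter so that ${\rm E}[d_{\rm H}(Y,Y')]\le n\delta$. Keeping one term of the sum gives
\[
-\log\tilde g(v|Y')\le-\log g(v|Y)+n\kappa\delta+d_{\rm H}(Y,Y')\log\frac1\delta .
\]
Take expectations with $v=m_{T_j}$, and then exchange the roles of $W$ and $W'$.
\hfill\IEEEQED

\subsection{Proof of Property \ref{pr:outer}}\label{ap:outer}

A message tuple with a large error probability cannot be removed by itself, because the code has to remain a product. We therefore need a tail bound that survives a union over all tuples. Bounds of this kind are standard for arbitrarily varying channels \cite{ck81}. The next lemma is a version for products of random sets.

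\begin{lm}\label{lm:thin}
Let ${\cal G}_1,\dots,{\cal G}_r$ be finite sets. Form ${\cal A}_l\subseteq{\cal G}_l$ by keeping every element with probability $p$, all choices being independent. Let $\tau>0$ and let $w:\prod_l{\cal G}_l\to[0,\tau]$ satisfy $p\sum_vw(v)\le\tau$. Then for every $z\ge1$,
\[
\Pr\Bigl\{\sum_{v\in{\cal A}_1\times\dots\times{\cal A}_r}w(v)>z^r\tau\Bigr\}
\le r\,\ee^{2-z}\prod_{l=1}^r|{\cal G}_l| .
\]
\end{lm}

{\it Proof:}
Put $w_0=w$ and
\[
w_l(v_{l+1},\dots,v_r)=\sum_{v_l\in{\cal A}_l}w_{l-1}(v_l,\dots,v_r).
\]
Condition on values of ${\cal A}_1,\dots,{\cal A}_{l-1}$ for which $w_{l-1}\le z^{l-1}\tau$ everywhere. For fixed $(v_{l+1},\dots,v_r)$, the variable $U=w_l(v_{l+1},\dots,v_r)/(z^{l-1}\tau)$ is a sum of independent variables with values in $[0,1]$. The total mass of $w_{l-1}$ is at most that of $w$, so ${\rm E}[U]\le1$. Hence
\[
\Pr\{U>z\}\le\ee^{-z}{\rm E}[\ee^U]\le\ee^{-z}\exp\{(\ee-1){\rm E}[U]\}\le\ee^{2-z}.
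\]
Therefore $w_l\le z^l\tau$ everywhere, except with conditional probability at most $\ee^{2-z}\prod_i|{\cal G}_i|$. Summing over $l$ finishes the proof.
\hfill\IEEEQED

{\it Proof of Property \ref{pr:outer}:}
The variables $-\log g_j(\bm m_{T_j}(\nu)|\bm Y(\nu))$ are independent under $P_{j,\bm m}$. They are bounded by a constant not depending on $N$ or $\bm m$, and their means are at most $\Delta+\eta$. Chebyshev's inequality gives part a).

The size of ${\cal A}_k$ is binomial with mean at least $\exp\{N(\log|\cM_k|-\Delta-4\eta)\}\ge\ee^{\eta N}$. Chebyshev's inequality gives part b).

For part c), fix an integer $L_0$ with $\eta L_0>n\log(\kappa+1)$. Fix $j$, $\bm y$ and $k\in T_j$, and consider the projection of ${\cal L}_j(\bm y)$ to ${\cal G}_k$. By (\ref{eq:list}), the probability that at least $L_0$ of its words are kept is at most $\ee^{-\eta NL_0}$. There are at most $JK(\kappa+1)^{nN}$ triples $(j,\bm y,k)$, so with probability tending to one this happens for none of them. Part c) then holds with $L_*=L_0^K$.

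For part d), fix $j$, $\bm m\in{\cal G}$ and $\bm v\in{\cal G}_{T_j}$ with $\bm v\ne\bm m_{T_j}$. The difference $s_j(\bm m_{T_j},\bm Y)-s_j(\bm v,\bm Y)$ is a sum of independent terms, one for each block in which $\bm v$ and $\bm m_{T_j}$ differ. There are at least $\sqrt N$ such blocks. Condition (\ref{eq:sep}) consists of finitely many strict inequalities. So there are $c_1,c_2>0$, depending only on $W$, $\varphi$ and the $s_j$, such that each term has mean at least $c_1$ and absolute value at most $c_2$. With $c=c_1^2/(2c_2^2)$, Hoeffding's inequality gives
\[
w_{j,\bm m}(\bm v)\le\tau:=\ee^{-c\sqrt N}.
\]
Moreover, (\ref{eq:list}) gives, for large $N$,
\[
p\sum_{\bm v}w_{j,\bm m}(\bm v)\le p\max_{\bm y}|{\cal L}_j(\bm y)|\le\ee^{-\eta N}\le\tau .
\]
Apply Lemma \ref{lm:thin} with $z=N^2$ to each pair $(j,\bm m)$, whether or not $\bm m$ belongs to the random code. Part d) fails with probability at most $JK|{\cal G}|^2\ee^{2-N^2}$. This tends to zero because $|{\cal G}|=\ee^{O(N)}$.
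\hfill\IEEEQED

\subsection{Proof of Property \ref{pr:table}}\label{ap:table}

Let ${\cal V}$ be a finite set. A set ${\cal B}\subseteq\{0,1\}^{\cal V}$ \emph{shatters} ${\cal S}\subseteq{\cal V}$ if the restrictions of its elements to ${\cal S}$ give all of $\{0,1\}^{\cal S}$. We use Pajor's form \cite{pajor} of the Sauer--Shelah lemma: every ${\cal B}\subseteq\{0,1\}^{\cal V}$ shatters at least $|{\cal B}|$ subsets of ${\cal V}$.

\begin{lm}\label{lm:pointer}
Assume (\ref{eq:mu}). Let ${\cal P}\subseteq[\mu]^n$ and ${\cal B}\subseteq{\cal X}_2^n$ satisfy
\[
|{\cal P}|\ge q^{-n}\mu^n,\qquad|{\cal B}|\ge q^{-n}2^{d\mu n}.
\]
Then there are $a^n\in{\cal P}$ and ${\cal I}\subseteq[n]$ with $|{\cal I}|\ge(1-\gamma)n$ such that $b^n\mapsto(b_t(a_t))_{t\in{\cal I}}$ maps ${\cal B}$ onto $(\{0,1\}^d)^{\cal I}$.
\end{lm}

{\it Proof:}
Identify ${\cal X}_2^n$ with $\{0,1\}^{\cal V}$, where ${\cal V}=[n]\times[\mu]\times[d]$. Let ${\cal S}$ be a uniformly random subset of ${\cal V}$. Pajor's lemma gives
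\begin{equation}
\Pr\{{\cal B}\mbox{ shatters }{\cal S}\}\ge q^{-n}.
\label{eq:pajor}
\end{equation}
Call $(t,a)$ \emph{covered} if $\{(t,a)\}\times[d]\subseteq{\cal S}$. These events are independent, and each has probability $2^{-d}$.

For a word $x$ over $[\mu]$ of length at most $n$, let $\rho(x)$ be the fraction of its extensions to length $n$ that lie in ${\cal P}$. The empty word has $\rho\ge q^{-n}$. For a word of length less than $n$, $\rho(x)$ is the average of $\rho(xa)$ over $a\in[\mu]$. We build $a^n$ letter by letter, always taking the smallest permitted letter. At time $t$, let $x=a^{t-1}$ and ${\cal Q}=\{a:\rho(xa)\ge\rho(x)/2\}$. There are three kinds of step.
\begin{itemize}
\item[1)] If some $a$ has $\rho(xa)\ge\lambda\rho(x)$, take such an $a$.
\item[2)] Otherwise, if $(t,a)$ is covered for some $a\in{\cal Q}$, take such an $a$ and put $t$ into ${\cal I}$.
\item[3)] Otherwise, take an element of ${\cal Q}$.
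\end{itemize}
Let $n_1$ and $n_3$ be the numbers of steps of kinds 1) and 3). Since $\rho$ stays positive, $a^n\in{\cal P}$. Also
\[
1=\rho(a^n)\ge(2q)^{-n}\lambda^{n_1},
\]
and therefore $n_1\le\gamma n/2$.

If step $t$ is not of kind 1), then $\mu\rho(x)\le|{\cal Q}|\lambda\rho(x)+\mu\rho(x)/2$, so that $|{\cal Q}|\ge\mu/(2\lambda)$. The steps before time $t$ depend only on the part of ${\cal S}$ with first coordinate less than $t$. Given that part, step $t$ is of kind 3) with probability at most
\[
(1-2^{-d})^{\mu/(2\lambda)}\le\exp\Bigl\{-\frac\mu{2^{d+1}\lambda}\Bigr\}<\frac1\lambda .
\]
A union bound over sets of times now gives
\[
\Pr\{n_3\ge\gamma n/2\}<2^n\lambda^{-\gamma n/2}=q^{-n}.
\]
By (\ref{eq:pajor}), some shattered ${\cal S}$ has $n_3<\gamma n/2$. For this ${\cal S}$ we have $|{\cal I}|\ge(1-\gamma)n$, and $(t,a_t)$ is covered for every $t\in{\cal I}$. Hence the stated map is onto.
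\hfill\IEEEQED

{\it Proof of Property \ref{pr:table} part a):}
Suppose that $r+1$ message pairs give the same sequence of values (\ref{eq:out}). They then have the same output law, so one of them is decoded correctly with probability at most $1/(r+1)$. This contradicts the bound on the error. Hence at most $r$ pairs give the same sequence.

Let ${\cal F}\subseteq[\mu]^n\times[q]^n$ and ${\cal B}\subseteq{\cal X}_2^n$ be the sets of codewords. By what we have just shown, $|\cM_1|\le r|{\cal F}|$ and $|\cM_2|\le r|{\cal B}|$. If $|{\cal F}||{\cal B}|<2\ee^{nR_0}$, there is nothing to prove. Otherwise, the bounds $|{\cal F}|\le\mu^nq^n$ and $|{\cal B}|\le2^{d\mu n}$ imply
\[
|{\cal F}|\ge2\mu^n,\qquad|{\cal B}|\ge q^{-n}2^{d\mu n}.
\]
Put ${\cal F}(a^n)=\{u^n:(a^n,u^n)\in{\cal F}\}$ and
\[
{\cal P}=\bigl\{a^n:|{\cal F}(a^n)|\ge|{\cal F}|/(2\mu^n)\bigr\}.
\]
The pointer words outside ${\cal P}$ account for at most half of ${\cal F}$. Thus $|{\cal P}|q^n\ge|{\cal F}|/2\ge\mu^n$, and Lemma \ref{lm:pointer} provides $a^n\in{\cal P}$ and ${\cal I}$.

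Divide ${\cal F}(a^n)$ into at most $q^{\gamma n}$ classes according to the letters outside ${\cal I}$. We claim that each class, restricted to ${\cal I}$, is $r$-admissible. If not, there are $r+1$ words in one class that have the same image under $(h_{s_t})_{t\in{\cal I}}$ for some $(s_t)_{t\in{\cal I}}$. Choose $b^n\in{\cal B}$ with $b_t(a_t)=s_t$ for all $t\in{\cal I}$. Together with $a^n$ and $b^n$, these words give the same value (\ref{eq:out}) at every $t\in{\cal I}$. They also do so outside ${\cal I}$, where their letters agree. This contradicts the first paragraph and proves the claim. It follows that
\[
|{\cal F}|\le2\mu^n|{\cal F}(a^n)|\le2\mu^nq^{\gamma n}\Phi_r(n).
\]
Multiplying by $r^2|{\cal B}|\le r^22^{d\mu n}$ completes the proof.
\hfill\IEEEQED

{\it Proof of Property \ref{pr:table} part b):}
Let $\beta$ be so small that $\sigma<1/2$ and $\chi:=\ee^{H(\sigma)}\pi^{1-\sigma}<1$. A Hamming ball of radius $\sigma n$ in $\Sigma^n$ has at most $\ee^{nH(\sigma)}|\Sigma|^{\sigma n}$ elements. A greedy choice therefore gives ${\cal P}\subseteq[\mu]^n$ and ${\cal B}\subseteq{\cal X}_2^n$, both with minimum distance greater than $\sigma n$, such that
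\begin{equation}
\frac1n\log\bigl(|{\cal P}||{\cal B}|\bigr)\ge(1-\sigma)R_0-2H(\sigma).
\label{eq:gv}
\end{equation}

For the letters $u$ we use the usual random construction of perfect hash codes \cite{fk}. Draw $M=\lfloor\chi^{-n/L}\rfloor$ independent uniform words from $[q]^n$. Call a set of $L+1$ indices \emph{bad} if the corresponding words have pairwise distinct letters in at most $\sigma n$ coordinates. In one coordinate, the letters fail to be pairwise distinct with probability at most $\pi$. So a given set is bad with probability at most $\chi^n$, and the expected number of bad sets is at most
\[
\frac{M^{L+1}\chi^n}{(L+1)!}\le\frac M2 .
\]
Fix an outcome with at most this many bad sets and delete one index from each. At least $M/2$ indices remain, and no set of them is bad.

A message of sender 1 is an element of ${\cal P}$ together with a remaining index. A message of sender 2 is an element of ${\cal B}$. By (\ref{eq:gv}), the sum rate is at least the asserted value minus $o(1)$.

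Suppose that at most $2\beta n$ outputs are replaced. Since $\sigma\ge4\beta$, the receiver recovers $a^n$ and $b^n$ by minimum distance decoding. It lists the indices whose word $u^n$ makes $(h_{b_t(a_t)}(u_t))_{t\in[n]}$ differ from the received third components in at most $2\beta n$ places. The true index is on the list. If the list had $L+1$ indices, their images would all agree outside at most $\sigma n$ places. Each $h_s$ takes every value at most $L$ times, so their letters could be pairwise distinct only in those places. The set would then be bad. Hence the list has at most $L$ entries.

The receiver outputs the entry numbered $V_1$, where $V_1$ is the variable $V$ of the first channel use, or any value if the list is too short. Every message pair is decoded correctly with probability at least
\[
\frac1L\Pr\{\mbox{at most $2\beta n$ outputs are replaced}\}.
\]
This bound does not depend on the messages. It equals $1/L$ when $\beta=0$ and tends to $1/L$ when $\beta>0$.
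\hfill\IEEEQED

\end{document}
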